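# Resilient Finite-Time Consensus: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Usevitch and Panagou showed that a filtered sign controller brings the normal agents of a $(2F+1)$-robust digraph to consensus in finite time despite an $F$-local set of Byzantine agents. Their analysis relies on differential inclusions, generalized gradients and set-valued Lie derivatives. In this paper we prove their theorem from one counting argument and the fact that a derivative vanishes at an interior minimum. We obtain the same safety interval and the same settling time, with no continuity assumption on the communication function or the adversarial signals. As in the original proof, consensus is established for trajectories that obey the controller almost everywhere, while existence is established only for an enclosing differential inclusion. An example shows that this restriction cannot be removed.

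## I. Introduction

Resilient consensus asks the normal agents of a network to agree on a value in the range of their initial states while other agents transmit arbitrary data. A common defense is for each agent to discard the most extreme values it receives. LeBlanc, Zhang, Koutsoukos and Sundaram [2] analyzed this defense in discrete time through the notion of graph robustness. Asymptotic results in continuous time, for continuous adversarial signals, appear in [3].

Sign controllers are a standard way to obtain convergence in finite time [4]. Without filtering, they have been studied on digraphs by Wei, Everts, Camlibel and van der Schaft [5] and by Li, Wang and Li [6]. Usevitch and Panagou [1] combined the sign function with filtering and proved finite-time consensus against discontinuous Byzantine signals [1, Theorem 5]. Their proof, the only one known to us, passes through five lemmas and two intermediate theorems and imports five results from discontinuous systems theory.

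This work rests on one observation: at almost every time, *every* agent holding the largest state moves at the velocity of the largest state. The observation is not new. Moreau [7] uses it for one extremal agent, and Hendrickx and Tsitsiklis [8, Proposition 2] prove a version for sorted states. Forms covering all extremal agents appear in [5, proof of Theorem 7], [6, Lemma 1] and [1, Lemma 5]. The max-minus-min function and the counting argument below are those of [1], [2]. Makarenkov [9] has likewise removed generalized derivatives from a finite-time theorem, in the setting of Filippov systems.

What we add is that this observation, proved directly, replaces all of the nonsmooth analysis in [1]. Specifically:

- We give a short, self-contained proof that on a $(2F+1)$-robust digraph with $F$-local adversaries, every Carathéodory solution of the closed loop stays in its initial range. Its spread decreases at least at the rate of the controller gain until it is zero.
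- We show by examples that the settling time is sharp, that closed-loop Carathéodory solutions need not exist, and that the theorem fails for Filippov solutions. The proof does not use these examples.

Section II sets up the problem, Section III states the results, Section IV shows sharpness, and Section V concludes. The Appendix contains the proofs and the two counterexamples.

## II. Notation and Problem Formulation

Let $\mathcal D=(\mathcal V,\mathcal E)$ be a digraph on $n\ge2$ vertices. We write $\mathcal V_i=\{j:(j,i)\in\mathcal E\}$ for the in-neighbors of $i$ and $\mathbf 1$ for the all-ones vector. We set $\operatorname{sign}(0)=0$. "Almost every" (a.e.) refers to Lebesgue measure.

**Definition 1** ([2]). The digraph $\mathcal D$ is *$r$-robust* if, of any two disjoint nonempty subsets of $\mathcal V$, at least one contains a vertex with $r$ or more in-neighbors outside that subset.

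### A. Problem Formulation

Fix an integer $F\ge0$, a gain $\alpha>0$ and a strictly increasing function $g:\mathbb R\to\mathbb R$, which may be discontinuous. The agents are divided into a nonempty set $\mathcal N$ of *normal* agents and a set $\mathcal A$ of *misbehaving* agents. A normal agent $i$ has a scalar state with dynamics

$$\dot x_i(t)=u_i(t). \tag{1}$$

At time $t$ it receives a real number $y_j^i(t)$ from each $j\in\mathcal V_i$. If $j$ is normal, then $y_j^i(t)=g(x_j(t))$. If $j$ is misbehaving, then $y_j^i(t)$ is arbitrary and may depend on the recipient. The input is given by the protocol of [1], written here in terms of differences.

> **Algorithm 1 (FTRC Protocol [1]).** At time $t$, each $i\in\mathcal N$ does the following.
>
> 1. Form the differences $y_j^i(t)-g(x_i(t))$ for $j\in\mathcal V_i$.
> 2. Delete the $F$ largest positive differences, or all positive differences if there are fewer than $F$.
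> 3. Delete the $F$ smallest negative differences, or all negative differences if there are fewer than $F$.
> 4. With $s_i(t)$ the sum of the remaining differences (zero if none remain), apply
> $$u_i(t)=\alpha\operatorname{sign}(s_i(t)). \tag{2}$$

**Definition 2** ([2]). The set $\mathcal A$ is *$F$-local* if $|\mathcal V_i\cap\mathcal A|\le F$ for every $i\in\mathcal N$.

For the vector $x(t)=(x_i(t))_{i\in\mathcal N}$ of normal states, put

$$M(t)=\max_{i\in\mathcal N}x_i(t),\qquad m(t)=\min_{i\in\mathcal N}x_i(t),\qquad V(t)=M(t)-m(t).$$

Let $S_M(t)$ and $S_m(t)$ be the sets of normal agents attaining $M(t)$ and $m(t)$.

**Definition 3** ([1]). A trajectory on $[0,\infty)$ achieves *finite-time resilient consensus* (FTRC) if

- (i) $m(0)\le x_i(t)\le M(0)$ for all $i\in\mathcal N$ and $t\ge0$, and
- (ii) $V(t)=0$ for all $t\ge T$, where $T<\infty$ depends only on $x(0)$.

### B. Justification for the Notion of Solution

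A *closed-loop solution* on $[0,t_1)$, where $0<t_1\le\infty$, is a locally absolutely continuous function $x$ satisfying (1) and (2) for a.e. $t$. This is a solution in the sense of Carathéodory. Every such function also solves the inclusion

$$\dot x(t)\in[-\alpha,\alpha]^{|\mathcal N|}\quad\text{for a.e. }t. \tag{3}$$

Theorem 5 of [1] concerns the inclusion (3) together with the protocol, and its proof establishes two things. The first is existence and continuation of solutions of (3). The second is FTRC, and this part uses $\dot x_i=u_i$ [1, proofs of Theorems 3 and 4]. It has to, since every constant function solves (3). We prove both assertions and state them separately. Section VI-D explains why they cannot be merged.

### C. Review of Lipschitz Functions

Beyond elementary calculus, we need only the following consequence of Lebesgue's fundamental theorem of calculus [10, Section 3.5].

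**Proposition 1.** *A Lipschitz function $h:[a,b]\to\mathbb R$ is differentiable almost everywhere, and $h(b)-h(a)=\int_a^b\dot h(t)\,dt$.*

## III. Main Results

The first lemma concerns a single instant. No extremal agent is driven outward, and away from consensus at least one is driven inward.

**Lemma 1.** *Suppose that $\mathcal D$ is $(2F+1)$-robust and $\mathcal A$ is $F$-local. For any normal states and any adversarial values, Algorithm 1 gives $u_i\le0$ for $i\in S_M$ and $u_i\ge0$ for $i\in S_m$. If $V>0$, then $u_i=-\alpha$ for some $i\in S_M$, or $u_i=\alpha$ for some $i\in S_m$.*

*Proof.* See Section VI-A.

The second lemma allows one extremal agent to determine the velocity of the extreme value.

**Lemma 2.** *If the functions $x_i$, $i\in\mathcal N$, are Lipschitz on an interval, then so are $M$ and $m$. Moreover, for a.e. $t$,*

$$\dot M(t)=\dot x_i(t)\ \text{ for all }i\in S_M(t),\qquad \dot m(t)=\dot x_i(t)\ \text{ for all }i\in S_m(t).$$

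*Proof.* See Section VI-B.

Together they give the theorem of Usevitch and Panagou, with the settling time obtained in their proof.

**Theorem 1** ([1, Theorem 5]). *Suppose that $\mathcal D$ is $(2F+1)$-robust, $\mathcal A$ is $F$-local, and the normal agents apply Algorithm 1.*

*(a) Every closed-loop solution on $[0,t_1)$ satisfies, for all $t\in[0,t_1)$ and $i\in\mathcal N$,*

$$m(0)\le x_i(t)\le M(0),\qquad V(t)\le\max\{V(0)-\alpha t,\,0\}. \tag{4}$$

*In particular, every closed-loop solution on $[0,\infty)$ achieves FTRC with $T=V(0)/\alpha$.*

*(b) The inclusion (3) has a solution from every initial state, and each of its solutions extends to a solution of (3) on $[0,\infty)$.*

*Proof.* See Section VI-C.

**Remark 1.** The proof does not use the measurability of the adversarial signals assumed in [1]. It also applies Lemma 1 to each instant separately. It therefore holds unchanged when the edges vary arbitrarily in time, provided that both graph hypotheses hold at every time.

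**Remark 2.** In [1], regularity and generalized gradients are used to compute the set-valued Lie derivative of $M$ along (3), which turns out to be all of $[-\alpha,\alpha]$. Separate arguments then supply the sign of $\dot M$ and the rate of decrease, and a finite-time stability theorem completes the proof. Lemma 2 identifies $\dot M$ with an actual control input, so the sign and the rate can both be read off from Lemma 1.

## IV. Example

The settling time in Theorem 1 is attained. Let $F\ge1$ and take the complete digraph on $4F+2$ vertices. It is $(2F+1)$-robust, because one of any two disjoint sets has at most $2F+1$ elements.

Let $F$ agents misbehave by sending any signals with values at most $g(0)$. Start normal agent $1$ at $d>0$ and the other normal agents at $0$. Then

$$x_1(t)=\max\{d-\alpha t,\,0\},\qquad x_i(t)=0\quad(i\in\mathcal N\setminus\{1\})$$

is a closed-loop solution. Indeed, an agent at $0$ sees at most one positive difference and at most $F$ negative ones, and it deletes them all. While $x_1>0$, agent $1$ sees $4F+1$ differences, all negative, and deletes only $F$. Consensus occurs exactly at time $d/\alpha=V(0)/\alpha$.

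## V. Conclusion

We have given an elementary proof that Carathéodory solutions of the FTRC Protocol reach consensus by time $V(0)/\alpha$ on $(2F+1)$-robust digraphs with $F$-local adversaries. Robustness forces one extremal agent inward at full speed, and the extreme value must move with it. A natural next question is which networks and adversarial signals admit such solutions from every initial state.

## VI. Appendix

### A. Proof of Lemma 1

Let $i\in S_M$. Since $g$ is increasing, a positive difference at $i$ can only come from a misbehaving agent. There are at most $F$ of these, so all positive differences are deleted and $u_i\le0$.

Suppose also that $i$ has at least $2F+1$ in-neighbors outside $S_M$. At least $F+1$ of them are normal. Each of these contributes a negative difference, because $g$ is strictly increasing. Only $F$ negative differences are deleted, so $u_i=-\alpha$.

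Symmetrically, every $i\in S_m$ has $u_i\ge0$, and $u_i=\alpha$ if $i$ has at least $2F+1$ in-neighbors outside $S_m$. When $V>0$, the sets $S_M$ and $S_m$ are nonempty and disjoint, so by robustness one of them contains an agent with that many outside in-neighbors. ∎

### B. Proof of Lemma 2

The maximum and minimum of finitely many Lipschitz functions are Lipschitz. By Proposition 1, almost every $t$ is an interior point at which $M$, $m$ and all the $x_i$ are differentiable. Fix such a $t$ and any $i\in S_M(t)$. The function $M-x_i$ is nonnegative and vanishes at $t$, so its derivative at $t$ is zero. For $i\in S_m(t)$, apply the same argument to $x_i-m$. ∎

### C. Proof of Theorem 1

(a) Each $x_i$ is Lipschitz, since $|\dot x_i|\le\alpha$ a.e. By Lemma 2 and (1), for a.e. $t$ we have $\dot M=u_i$ for all $i\in S_M$ and $\dot m=u_i$ for all $i\in S_m$. Lemma 1 therefore gives, for a.e. $t$,

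$$\dot M\le0\le\dot m,\qquad\text{and}\qquad \dot V=\dot M-\dot m\le-\alpha\ \text{ if }V>0.$$

By Proposition 1, $M$ is nonincreasing and $m$ is nondecreasing. This proves the first part of (4) and shows that $V$ is nonincreasing. If $V(t)>0$, then $V>0$ on all of $[0,t]$, and integration gives $V(t)\le V(0)-\alpha t$. This proves the second part.

(b) Constant functions solve (3). A solution on a bounded interval $[0,t_1)$ is Lipschitz, so it has a limit at $t_1$ and can be continued by that constant. ∎

### D. Discussion of the Notion of Solution

The trajectories supplied by part (b) need not obey the protocol. The following examples show that two natural strengthenings of Theorem 1 are false. Both take $F=0$, $\mathcal A=\emptyset$, $\alpha=1$ and $g(z)=z$.

*Closed-loop solutions need not exist.* Take three agents with edges $(1,2)$, $(1,3)$, $(2,3)$ and initial state $(0,2,1)$. The digraph is $1$-robust, since one of any two disjoint sets omits vertex $1$. Suppose that a closed-loop solution exists on $[0,\varepsilon)$, where $0<\varepsilon\le1$. There $x_1=0$ and $x_2>0$, so $\dot x_2=-1$. The function $s=s_3=x_1+x_2-2x_3$ then satisfies

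$$s(0)=0,\qquad \dot s=-1-2\operatorname{sign}(s)\quad\text{a.e.}$$

Hence $\frac{d}{dt}s^2=-2s-4|s|\le0$ a.e., which forces $s\equiv0$. The equation then reads $0=-1$, a contradiction.

*Filippov solutions need not achieve FTRC.* A Filippov solution may use any velocity that lies in the closed convex hull of the values of the vector field on every ball about the current state, whichever null set is omitted. We adapt the sliding example of [5, Example 5].

On the directed $3$-cycle, which is $1$-robust, the protocol is $u_i=\operatorname{sign}(x_{i+1}-x_i)$ with indices modulo $3$. The vector field equals $(1,1,-1)$ on the open set $\{x_1<x_2<x_3\}$. It equals the cyclic shifts of this vector on the cyclic shifts of this set. Every ball about a consensus point meets all three sets, and the three vectors average to $\frac13\mathbf 1$. Thus $x(t)=\frac t3\mathbf 1$ is a Filippov solution, and it violates condition (i) of Definition 3.
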